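\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Vect}{\mathbf{Vect}}
\newcommand{\Vectop}{\mathbf{Vect}^{\mathrm{op}}}
\newcommand{\Synp}{\mathsf{Syn}_{+}}
\newcommand{\Copow}{\mathsf{Copow}}
\newcommand{\Fam}{\mathsf{Fam}}
\newcommand{\Kar}{\mathsf{Kar}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Tot}{\mathsf T}
\newcommand{\Rlz}{\mathfrak R}
\newcommand{\DKar}{\overleftarrow{\mathcal D}_{\mathrm{Kar}}}
\newcommand{\Ddep}{\overleftarrow{\mathcal D}_{\mathrm{dep}}}
\newcommand{\Dh}{\widehat{\mathcal D}}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\rl}{\mathsf{real}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Reverse-Mode Automatic Differentiation with Variants:
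Short Proofs of the Completion Criterion and of Ambient Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Reverse-Mode AD with Variants}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lucatelli Nunes, Simm, and V\'ak\'ar represent the branch-dependent cotangents
of variant types by idempotents on ordinary types. Their main theorem says
that, for a regular infinite cardinal $\kappa$, the inclusion of constant
families extends to an equivalence
$$
\Kar\bigl(\Copow_\kappa(\mathcal C)\bigr)\simeq\Fam_\kappa(\mathcal C)
$$
if and only if idempotents split in $\mathcal C$ and the members of each
$\kappa$-small family are retracts of one object. We prove this directly from
the definitions. The two sides are full subcategories of a single category,
and the two conditions say that each contains the other up to isomorphism.

We also shorten the proof of their correctness theorem, keeping their
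assumptions on the target language, its concrete model, and the primitives.
For programs between finite products and sums of Euclidean types, the formula
for the ambient backpropagator follows from one logical relation. This argument
needs neither the equivalence nor the correctness of dependently typed
differentiation.
\end{abstract}

\section{Introduction}

Reverse-mode automatic differentiation (AD) pairs a program with a
backpropagator, which should compute its transposed derivative. In Combinatory
Homomorphic Automatic Differentiation (CHAD), this transformation is a
structure-preserving functor on the syntax~\cite{VS22}. For tuples and
functions, one cotangent space per type suffices, and the semantics lives in the
category $\Copow(\Vectop)$ of constant families. With variants the cotangent
space depends on the branch, which leads to the category $\Fam(\Vectop)$ of all
families and to a dependently typed target~\cite{LV23}.

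Lucatelli Nunes, Simm, and V\'ak\'ar~\cite{LSV26} remove the dependent types by
passing to the Karoubi envelope. Their main theorem, the
\emph{family-completion criterion}, determines when the envelope of the constant
families is the category of all families~\cite[Theorem~10]{LSV26}. Its proof
extends the inclusion by the universal property of Cauchy completion and then
applies a theorem on Cauchy-dense functors. They use the resulting equivalence
to import the correctness of dependent CHAD, and obtain the formula
$$
\widehat R_t(x)=\iota_x\,Df(x)^{\top}\rho_{f(x)}
$$
for the backpropagator of a program $t$ between data types that denotes
$f$~\cite[Theorem~18]{LSV26}. Here $\rho$ selects the cotangent coordinates of
the active branch and $\iota$ pads with zeros.

Our starting point is that both sides of the criterion already lie in one
category, as full subcategories:
$$
\Kar\bigl(\Copow_\kappa(\mathcal C)\bigr)
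\;\subseteq\;
\Kar\bigl(\Fam_\kappa(\mathcal C)\bigr)
\;\supseteq\;
\Fam_\kappa(\mathcal C).
$$
It is therefore enough to compare their objects. The correctness theorem also
has a shorter route. The standard logical relation for AD can be defined in the
completed category itself, where its fundamental lemma reduces to the equations
of a bicartesian closed category and the chain rule.

\paragraph{Contributions.}
The theorems are those of~\cite{LSV26}; we contribute shorter proofs, which
assume no result of that paper.
\begin{enumerate}
\item We prove the criterion for every category and every regular infinite
cardinal, without the universal property of Cauchy completion or a density
theorem.
\item We obtain the explicit coproducts, both of completed constant families and
of the completed target language, from one equational lemma.
\item Under the target, concrete-model, and primitive assumptions
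of~\cite{LSV26}, we prove the ambient formula at data types independently of the
criterion and of dependent CHAD. The comparison with dependent CHAD is a short
corollary of the criterion.
\end{enumerate}

Section~\ref{sec:basic} fixes the definitions, and
Section~\ref{sec:completion} contains the whole proof of the criterion.
Sections~\ref{sec:transformation} and~\ref{sec:correctness} treat the
application to AD. Section~\ref{sec:related} says which ingredients are
inherited and which steps have been removed.

\section{Families, idempotents, and splittings}
\label{sec:basic}

Let $\mathcal C$ be a category and $\kappa$ a regular infinite cardinal. The
objects of $\Fam_\kappa(\mathcal C)$ are the families $(X_i)_{i\in I}$ in
$\mathcal C$ that are \emph{$\kappa$-small}, meaning $|I|<\kappa$. An arrow
$(u,\alpha):(X_i)_{i\in I}\to(Y_j)_{j\in J}$ has a \emph{base} $u:I\to J$ and
\emph{components} $\alpha_i:X_i\to Y_{u(i)}$, and
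$$
(v,\beta)(u,\alpha)=\bigl(vu,(\beta_{u(i)}\alpha_i)_{i\in I}\bigr).
$$
By regularity, concatenation of families gives $\kappa$-small coproducts. For
$P\in\mathcal C$, write $(I,P)$ for the constant family $(P)_{i\in I}$. These
families span the full subcategory $\Copow_\kappa(\mathcal C)$.

A \emph{common retract host} for $(X_i)_{i\in I}$ is an object $P$ with arrows
$s_i:X_i\to P$ and $r_i:P\to X_i$ such that $r_is_i=1$ for all $i$. For the
empty family it is just an object of $\mathcal C$.

For any category $\mathcal A$, an object of $\Kar(\mathcal A)$ is a pair $(A,e)$
with $e=e^2:A\to A$. An arrow $(A,e)\to(B,d)$ is an $f:A\to B$ with $f=dfe$, or
equivalently $df=f=fe$. Arrows compose as in $\mathcal A$, and $e$ is the
identity of $(A,e)$. We identify $A$ with $(A,1)$, making $\mathcal A$ a full
subcategory.

An object $X$ \emph{splits} $e:A\to A$ if there are $m:X\to A$ and $q:A\to X$
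with $qm=1$ and $mq=e$. A category is \emph{Cauchy complete} if all its
idempotents split. Two facts are immediate.
\begin{description}
\item[(S1)] A splitting of $e$ by $X\in\mathcal A$ is the same thing as an
isomorphism $X\cong(A,e)$ in $\Kar(\mathcal A)$. Indeed, the splitting equations
give $em=m$ and $qe=q$, and then say that $m$ and $q$ are inverse.
\item[(S2)] In $\Kar(\mathcal A)$, the object $(A,e)$ splits $e:A\to A$, with
$m=q=e$.
\end{description}

\section{Coproducts and the family-completion criterion}
\label{sec:completion}

The last clause of the criterion refers to explicit coproducts, so we construct
these first. The equivalence itself does not depend on them.

\subsection{Coproducts of retracts}

\begin{lemma}[Coproducts of retracts]
\label{lem:coprod}
Let $(k_a:B_a\to B)_a$ be a coproduct in a category $\mathcal A$. Let
$E_a=(A_a,e_a)$ be objects of $\Kar(\mathcal A)$, and let $s_a:A_a\to B_a$ and
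$r_a:B_a\to A_a$ satisfy $r_as_a=1$. Define $j_a:A_a\to B$ and $c:B\to B$ by
$$
j_a=k_as_ae_a,\qquad ck_a=j_ar_a.
$$
Then $(j_a:E_a\to(B,c))_a$ is a coproduct in $\Kar(\mathcal A)$.
\end{lemma}

\begin{proof}
We have $cj_a=j_ar_as_ae_a=j_ae_a=j_a$, and so $c^2k_a=cj_ar_a=ck_a$. Thus $c$
is idempotent and each $j_a$ is a Karoubi arrow. Let $f_a:E_a\to(Z,d)$ be
given. A Karoubi arrow $f$ with $fj_a=f_a$ must satisfy $fk_a=fck_a=f_ar_a$,
which determines it. The arrow defined by $fk_a=f_ar_a$ does satisfy
$fj_a=f_ae_a=f_a$ and $dfck_a=df_ar_a=fk_a$.
\qed
\end{proof}

Take a $\kappa$-small family of objects $E_a=((I_a,X_a),(u_a,p^a))$ of
$\Kar(\Copow_\kappa(\mathcal C))$, and suppose that $(P,s_a,r_a)$ is a common
retract host for $(X_a)_a$. With $B_a=(I_a,P)$, the lemma gives
\begin{equation}
\label{eq:coprod}
\coprod_aE_a=\Bigl(\bigl(\textstyle\coprod_aI_a,P\bigr),c\Bigr),
\end{equation}
where $c$ has base $(a,i)\mapsto(a,u_a(i))$ and components $s_ap^a_ir_a$. The
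injection $j_a$ has base $i\mapsto(a,u_a(i))$ and components $s_ap^a_i$. These
are the coproducts of~\cite[Proposition~5]{LSV26}.

\subsection{Two subcategories with the same objects up to isomorphism}

\begin{theorem}[Family-completion criterion]
\label{thm:criterion}
Let $\mathcal C$ be a category and $\kappa$ a regular infinite cardinal. Each of
the following conditions implies the other.
\begin{enumerate}
\item There is an equivalence
$\Rlz:\Kar(\Copow_\kappa(\mathcal C))\to\Fam_\kappa(\mathcal C)$ whose
restriction to $\Copow_\kappa(\mathcal C)$ is naturally isomorphic to the
inclusion.
\item $\mathcal C$ is Cauchy complete and has a common retract host for each
$\kappa$-small family.
\end{enumerate}
Such an $\Rlz$ sends the coproducts~\eqref{eq:coprod} to concatenations, up to
canonical isomorphism.
\end{theorem}

\begin{proof}
Regard both categories as full subcategories of
$\mathcal E=\Kar(\Fam_\kappa(\mathcal C))$.

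Assume (2), and let $E=((I,P),(u,p))$, so that $u^2=u$ and $p_{u(i)}p_i=p_i$.
For $j\in J=\Fix(u)$ the arrow $p_j$ is idempotent; split it by
$(X_j,m_j,q_j)$. Then $(X_j)_{j\in J}$ splits $(u,p)$ through
$$
m=\bigl(J\hookrightarrow I,(m_j)_{j\in J}\bigr),
\qquad
q=\bigl(u:I\to J,(q_{u(i)}p_i)_{i\in I}\bigr),
$$
because $q_jp_jm_j=1$ and $m_{u(i)}q_{u(i)}p_i=p_{u(i)}p_i=p_i$. By (S1) we may
choose, for each $E$, an isomorphism $\theta_E:E\to\Rlz E$ in $\mathcal E$ with
$\Rlz E$ a family. Take $\theta_E=1$ when $E$ is a constant family. Conjugation,
$\Rlz f=\theta_{E'}f\theta_E^{-1}$, is then a fully faithful functor extending
the inclusion. If $X=(X_i)_{i\in I}$ has host $(P,s_i,r_i)$, then $X$ splits
$e=(1_I,(s_ir_i)_i)$ on $(I,P)$. Hence $X\cong E\cong\Rlz E$ for $E=((I,P),e)$,
and $\Rlz$ is essentially surjective.

Assume (1). Applying $\Rlz$ to (S2), and using the natural isomorphism
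$\Rlz A\cong A$, shows that $\Rlz(A,e)$ splits $e$. Thus every idempotent on a
constant family is split by a family and, by essential surjectivity, every
family splits such an idempotent. Now let $(X_j)_{j\in J}$ split $e$ on $(I,P)$
through $m=(a,(m_j)_j)$ and $q=(b,(q_i)_i)$. The equation $qm=1$ reads
$$
ba=1_J,\qquad q_{a(j)}m_j=1_{X_j}.
$$
The second equation makes $P$ a host for $(X_j)_{j\in J}$. When $I$ is a
singleton, $e$ is an arbitrary idempotent of $\mathcal C$. The first equation
then makes $J$ a singleton, so the splitting lies in $\mathcal C$. This proves
(2).

The last assertion holds because equivalences preserve coproducts.
\qed
\end{proof}

The proof gives each condition its own meaning. Up to isomorphism in
$\mathcal E$, Cauchy completeness says that every completed constant family is
a family, and the host condition says the converse. We now turn to the
application.

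\section{The completed target and its transformation}
\label{sec:transformation}

We set up the transformation of~\cite{LSV26} under the assumptions made there.
As in that paper, bicartesian closed functors preserve structure up to
comparison isomorphisms, which we omit from the notation. Sets and real vector
spaces belong to a fixed Grothendieck universe, whose cardinality is the
$\kappa$ of the unadorned $\Fam$ and $\Copow$.

\subsection{Bicartesian closure}

\paragraph{Target assumption.}
Let $(\mathsf C,\mathsf L)$ be a categorical model of the CHAD target
language~\cite[Definition~5.5]{VS22} in which $\mathsf C$ has finite coproducts.
We use the following facts about the reverse target
$\Tot=\Sigma_{\mathsf C}\mathsf L^{\mathrm{op}}$. Its objects $(A,V)$ pair an
object of $\mathsf C$ with a linear object. An arrow $(A,V)\to(B,W)$ has a
primal part $f:A\to B$ and a linear backward part $f^*_x:W\to V$ depending on
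$x:A$, with $(gf)^*_x=f^*_xg^*_{f(x)}$. Linear objects have finite biproducts,
and linear function types give a bijection
\begin{equation}
\label{eq:hom}
\Tot\bigl((A,V),(B,W)\bigr)\cong\mathsf C\bigl(A,B\times(W\multimap V)\bigr)
\end{equation}
natural in $A$. Finally, $\Tot$ is cartesian closed~\cite[Theorem~6.2]{VS22},
with terminal object $(1,0)$, products $(A\times B,V\oplus W)$, and pairing
$\langle f,g\rangle^*_x(v,w)=f^*_xv+g^*_xw$. Sets and vector spaces form the
instance $\Tot=\Copow(\Vectop)$.

\begin{proposition}[Structure of the completed target]
\label{prop:bcc}
Under the target assumption, $\Kar(\Tot)$ is bicartesian closed.
\end{proposition}

\begin{proof}
The Karoubi arrows $(X,e)\to(Y,d)$ are the fixed points of $f\mapsto dfe$. The
bijections defining the terminal object, products, and exponentials of $\Tot$
are natural in every variable, so they restrict to fixed points. This gives the
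terminal object, the products $(X\times Y,e\times d)$, and the exponentials
$(Y^X,d^e)$, where $d^e=\Lambda(d\,\ev\,(1\times e))$.

By~\eqref{eq:hom}, the functor $A\mapsto(A,P)$ preserves coproducts for every
linear object $P$. So $(0,0)$ is initial, and $(A+B,P)$ is the coproduct of
$(A,P)$ and $(B,P)$. For $P=V\oplus W$, the biproduct maps make $(A,V)$ and
$(B,W)$ retracts of these two summands. Lemma~\ref{lem:coprod} gives the empty
and binary coproducts in $\Kar(\Tot)$.
\qed
\end{proof}

Explicitly, the coproduct of $((A,V),e)$ and $((B,W),d)$ is
$((A+B,V\oplus W),c)$. The left injection sends $x$ to $\inl(e(x))$, the
idempotent $c$ sends $\inl(x)$ to $\inl(e(x))$, and their backward parts are
\begin{equation}
\label{eq:sum}
\inl^*_x(v,w)=e^*_xv,\qquad c^*_{\inl(x)}(v,w)=(e^*_xv,0).
\end{equation}
The right branch is symmetric. This is the structure chosen
in~\cite[Proposition~12]{LSV26}.

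\subsection{The transformation and its denotation}

The source $\Synp$ is the free bicartesian closed category on ground types
$\rl^m$ and CHAD primitives
$\op:\rl^{n_1}\times\dots\times\rl^{n_k}\to\rl^m$, modulo any declared
equations~\cite{LS86}. Its objects are the types. Every interpretation of the
generators that satisfies the declared equations extends to a bicartesian closed
functor. Two such extensions are related by a coherent natural isomorphism,
built by recursion on types from the identity at ground types. All
interpretations below are assumed to satisfy the declared equations.

Write $\sem-:\Synp\to\Set$ for the usual semantics, with
$\sem{\rl^m}=\mathbb R^m$. An interpretation of the generators in $\Tot$
extends, by Proposition~\ref{prop:bcc}, to the transformation
$\DKar:\Synp\to\Kar(\Tot)$. The arrow of $\Tot$ underlying $\DKar(t)$ is the
simply typed, or \emph{erased}, derivative program.

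\paragraph{Concrete-model assumption.}
The primal and linear parts of the target have compatible interpretations in
sets and vector spaces, preserving finite coproducts and finite biproducts
respectively. The induced functor $M:\Tot\to\Copow(\Vectop)$ is cartesian
closed. It sends the interpretation of $\rl^m$ to $(\mathbb R^m,\mathbb R^m)$
and that of $\op$ to an arrow $(\sem\op,\op^*)$.

\medskip
Put $\mathcal K=\Kar(\Copow(\Vectop))$. The functor $M$ preserves everything
from which Proposition~\ref{prop:bcc} builds its structure: the cartesian closed
structure, the coproducts $(0,0)$ and $(A+B,P)$, and the biproduct retractions.
Hence $\Kar(M)$ is bicartesian closed, and so is
$$
\Dh=\Kar(M)\,\DKar:\Synp\longrightarrow\mathcal K.
$$
The \emph{ambient backpropagator} $\widehat R_t(x)$ is the backward part of
$\Dh(t)$ at $x$. The next section computes it.

\section{Correctness by a single logical relation}
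\label{sec:correctness}

The target and concrete-model assumptions remain in force. We first describe
$\Dh$ at the types where derivatives make sense.

\subsection{Coordinates at data types}

A \emph{data type} is a type built without function types. For such a $\tau$,
the set $\sem\tau$ is a finite disjoint union of Euclidean spaces, its
\emph{components}. A map between such sets is \emph{differentiable} if it maps
each component differentiably into one component. If the component of $x$ is
$\mathbb R^n$, we identify the tangent and cotangent spaces at $x$ with
$T_x=\mathbb R^n$.

Define the ambient spaces by $V_{\rl^m}=\mathbb R^m$, $V_0=V_1=0$, and
$V_{\tau\times\sigma}=V_{\tau+\sigma}=V_\tau\oplus V_\sigma$. For
$x\in\sem\tau$, define the coordinate projection $\rho_x:V_\tau\to T_x$ to be
the identity at $\rl^m$ and $1$, and put
$$
\rho_{(x,y)}=\rho_x\oplus\rho_y,\qquad
\rho_{\inl(x)}(v,w)=\rho_xv,\qquad
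\rho_{\inr(y)}(v,w)=\rho_yw.
$$
Let $\iota_x=\rho_x^\top$ and $p_x=\iota_x\rho_x$, so that $\rho_x\iota_x=1$.
Induction on $\tau$, using~\eqref{eq:sum} at sums, gives
$$
\Dh(\tau)=\bigl((\sem\tau,V_\tau),(1,(p_x)_x)\bigr).
$$

\subsection{The relation and the ambient formula}

\paragraph{Primitive assumption.}
Each $\sem\op$ is differentiable, and $\op^*_x=D\sem\op(x)^\top$.

\medskip
Fix $n\geq0$ and let $U=(\mathbb R^n,\mathbb R^n)\in\mathcal K$. For a data type
$\tau$ and a differentiable $\gamma:\mathbb R^n\to\sem\tau$, define
$$
\gamma^\sharp=\bigl(\gamma,(D\gamma(u)^\top\rho_{\gamma(u)})_u\bigr):
U\longrightarrow\Dh(\tau).
$$
This is a Karoubi arrow because $\rho_xp_x=\rho_x$.

Let $F=(\sem-,\Dh):\Synp\to\Set\times\mathcal K$, a bicartesian closed functor.
For every type $\tau$, define a set $G_\tau$ of arrows
$(\mathbb R^n,U)\to F\tau$. Let $G_0$ be empty, let $G_1$ consist of the unique
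arrow, and put
\begin{align*}
G_{\rl^m}&=\{(\gamma,\gamma^\sharp)\mid
  \gamma:\mathbb R^n\to\mathbb R^m\text{ differentiable}\},\\
G_{\tau\times\sigma}&=\{\langle a,b\rangle\mid a\in G_\tau,\ b\in G_\sigma\},\\
G_{\tau+\sigma}&=\{\inl\,a\mid a\in G_\tau\}\cup\{\inr\,b\mid b\in G_\sigma\},\\
G_{\tau\Rightarrow\sigma}&=\{k\mid
  \ev\langle k,a\rangle\in G_\sigma\text{ for all }a\in G_\tau\}.
\end{align*}

\begin{lemma}[Fundamental lemma]
\label{lem:fundamental}
Under the target, concrete-model, and primitive assumptions:
\begin{enumerate}
\item for a data type $\tau$, the set $G_\tau$ consists of the pairs
$(\gamma,\gamma^\sharp)$ with $\gamma:\mathbb R^n\to\sem\tau$ differentiable;
\item for every $t:\tau\to\sigma$ in $\Synp$ and $a\in G_\tau$, we have
$F(t)a\in G_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use induction on $\tau$. The cases $\rl^m$ and $1$ hold by definition, and
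the case $0$ holds because $\mathbb R^n$ is nonempty. A differentiable map from
$\mathbb R^n$ into a product is a pair of differentiable maps, and one into a
sum factors through a summand. It remains to check that
$$
\langle\gamma,\delta\rangle^\sharp=\langle\gamma^\sharp,\delta^\sharp\rangle,
\qquad
(\inl\,\gamma)^\sharp=\inl\,\gamma^\sharp,
$$
and symmetrically for $\inr$. The primal parts agree. At $u$, both sides of the
first equation send $(v,w)$ to
$D\gamma(u)^\top\rho_{\gamma(u)}v+D\delta(u)^\top\rho_{\delta(u)}w$. Both sides
of the second send it to $D\gamma(u)^\top\rho_{\gamma(u)}v$,
by~\eqref{eq:sum} and $\rho_xp_x=\rho_x$.

(2) Use induction on the construction of $t$. For a primitive, every $\rho$
involved is an identity, so the chain rule gives
$\Dh(\op)\gamma^\sharp=(\sem\op\gamma)^\sharp$, and (1) applies. For identities,
projections, injections, evaluation, and the unique maps into $1$ and out of
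$0$, the claim is the definition of $G$. It passes to composites, and to
pairing, copairing, and currying by the equations
\begin{gather*}
\langle g,h\rangle a=\langle ga,ha\rangle,\qquad
[g,h]\,\inl\,a=ga,\qquad
[g,h]\,\inr\,b=hb,\\
\ev\langle\Lambda(g)a,b\rangle=g\langle a,b\rangle.
\end{gather*}
These operations generate all arrows of $\Synp$.
\qed
\end{proof}

\begin{theorem}[Ambient correctness]
\label{thm:ambient}
Make the target, concrete-model, and primitive assumptions. Let
$t:\tau\to\sigma$ be a program between data types, possibly using function types
internally. Then $f=\sem t$ is differentiable, it is the primal part of
$\Dh(t)$, and for all $x\in\sem\tau$,
$$
\widehat R_t(x)=\iota_x\,Df(x)^\top\rho_{f(x)}.
$$
This is the only linear $h:V_\sigma\to V_\tau$ with $h=p_xhp_{f(x)}$ and
$\rho_xh\iota_{f(x)}=Df(x)^\top$.
\end{theorem}

\begin{proof}
Let $\gamma:\mathbb R^n\to\sem\tau$ be the inclusion of the component of $x$, so
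that $D\gamma=1$. By Lemma~\ref{lem:fundamental} for this $n$, the map $f\gamma$
is differentiable and $\Dh(t)\gamma^\sharp=(f\gamma)^\sharp$. The primal part of
this equation identifies the primal part of $\Dh(t)$ with $f$ on the component.
Its backward part at $x$ is
$$
\rho_x\widehat R_t(x)=Df(x)^\top\rho_{f(x)}.
$$
Since $\Dh(t)$ is a Karoubi arrow,
$\widehat R_t(x)=\iota_x\rho_x\widehat R_t(x)$, and the formula follows. This
map satisfies the two final equations because $\rho\iota=1$. Conversely, the
first of them says $h=\iota_x(\rho_xh\iota_{f(x)})\rho_{f(x)}$, so together they
determine $h$.
\qed
\end{proof}

\subsection{Recovering the dependent semantics}

The criterion is needed only to compare the two semantics. In $\Vect$, an
idempotent is split by its fixed-point subspace, and a direct sum is a host for
its summands. Both conditions are self-dual, so the proof of
Theorem~\ref{thm:criterion}, with these splittings, gives an equivalence
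$\Rlz:\mathcal K\to\Fam(\Vectop)$ that is the identity on $\Copow(\Vectop)$.
Dependent CHAD is the bicartesian closed functor
$\Ddep:\Synp\to\Fam(\Vectop)$ that sends $\rl^m$ to
$(\mathbb R^m,\mathbb R^m)$ and $\op$ to $(\sem\op,\op^*)$~\cite{LV23}.

\begin{corollary}[Comparison with dependent CHAD]
\label{cor:comparison}
Under the target and concrete-model assumptions, $\Rlz\Dh$ and $\Ddep$ are
coherently naturally isomorphic as bicartesian closed functors.
\end{corollary}

\begin{proof}
An equivalence preserves bicartesian closed structure. Hence $\Rlz\Dh$ and
$\Ddep$ are bicartesian closed extensions of the same interpretation of the
generators.
\qed
\end{proof}

This is~\cite[Theorem~16]{LSV26}. That paper defines $\iota_x$ as the backward
part $T_x\to\Fix(p_x)\subseteq V_\tau$ of the comparison, and $\rho_x$ by
$\iota_x\rho_x=p_x$. The comparison is the identity at ground types and commutes
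with projections and injections. Its backward part therefore satisfies
$\iota_{(x,y)}=\iota_x\oplus\iota_y$, $\iota_{\inl(x)}v=(\iota_xv,0)$, and
$\iota_{\inr(y)}w=(0,\iota_yw)$. So these maps are our coordinate maps, and
Theorem~\ref{thm:ambient} has the full content of~\cite[Theorem~18]{LSV26}.

\section{Related work and scope}
\label{sec:related}

The only earlier proofs of the two theorems that we know are those
in~\cite{LSV26}. There the criterion rests on four general results: the
universal property of the Karoubi envelope, its Cauchy completeness, the
extension theorem for Cauchy-dense functors, and the characterization of
Cauchy-complete family categories. Our proof uses (S1) and (S2) in their place.
The saving lies in this general theory. The short component calculations that
remain in Theorem~\ref{thm:criterion} come from the proofs
of~\cite[Lemmas~7 and~8]{LSV26}, and (S1) and (S2) are classical;
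see~\cite{BD86} for Cauchy completion. Lemma~\ref{lem:coprod} is an instance of
the familiar fact that colimits pass to retracts once idempotents split. It
replaces a change-of-carrier lemma and three componentwise verifications of
coproducts~\cite[Appendices~E, G, and~H]{LSV26}. Cartesian closure of Karoubi
envelopes is also classical~\cite{Hay85}.

The original proof of Theorem~\ref{thm:ambient} passes through the criterion,
the realization functor, and the comparison theorem, and then cites the
correctness of dependent CHAD~\cite[Theorem~124]{LV23}, itself proved by logical
relations. Lemma~\ref{lem:fundamental} replaces this whole chain, including the
cited theorem. Its method is established. Relations on differentiable maps were
used for AD by Huot, Staton, and V\'ak\'ar~\cite{HSV20} and by Barthe et
al.~\cite{BCDG20}, and for CHAD in~\cite{VS22,LV23}. Relations indexed by a
dimension $n$ appear in~\cite{LV24}. The closest argument
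is~\cite[Appendix~C]{LV23}, which treats simply typed coproducts with a
zero-padded clause for sums, by computing with the translated terms. It predates
the Karoubi-valued transformation. Defining the relation in $\mathcal K$ lets us
avoid unfolding the code for case analysis or the idempotents at function types,
and the Karoubi equation then determines the backpropagator on all ambient
coordinates.

As in~\cite{LSV26}, correctness is asserted for a total language and for
programs whose input and output are data types. We do not treat that paper's
forward-mode dual.

\section{Conclusion}

The family-completion criterion says that two full subcategories of one Karoubi
envelope have the same objects up to isomorphism, and it can be checked on
objects. Under the assumptions of~\cite{LSV26}, it explains why the ambient and
dependent semantics agree. Correctness of the ambient semantics at data types
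has a separate proof, by the chain rule and induction on programs.

\begin{thebibliography}{9}

\bibitem{BCDG20}
Barthe, G., Crubill\'e, R., Dal Lago, U., Gavazzo, F.:
On the versatility of open logical relations: continuity, automatic
differentiation, and a containment theorem.
In: ESOP 2020. LNCS, vol.~12075. Springer (2020)

\bibitem{BD86}
Borceux, F., Dejean, D.:
Cauchy completion in category theory.
Cahiers Topologie G\'eom. Diff\'erentielle Cat\'eg. \textbf{27}(2), 133--146
(1986)

\bibitem{Hay85}
Hayashi, S.:
Adjunction of semifunctors: categorical structures in nonextensional lambda
calculus.
Theoret. Comput. Sci. \textbf{41}, 95--104 (1985)

\bibitem{HSV20}
Huot, M., Staton, S., V\'ak\'ar, M.:
Correctness of automatic differentiation via diffeologies and categorical
gluing.
In: FoSSaCS 2020. LNCS, vol.~12077. Springer (2020). arXiv:2001.02209

\bibitem{LS86}
Lambek, J., Scott, P.J.:
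Introduction to Higher Order Categorical Logic.
Cambridge University Press (1986)

\bibitem{LSV26}
Lucatelli Nunes, F., Simm, D., V\'ak\'ar, M.:
Simply typed reverse-mode automatic differentiation with variants: denotational
correctness via idempotent completion.
arXiv:2607.14453 (2026)

\bibitem{LV23}
Lucatelli Nunes, F., V\'ak\'ar, M.:
CHAD for expressive total languages.
Math. Structures Comput. Sci. \textbf{33} (2023). arXiv:2110.00446

\bibitem{LV24}
Lucatelli Nunes, F., V\'ak\'ar, M.:
Automatic differentiation for ML-family languages: correctness via logical
relations.
Math. Structures Comput. Sci. \textbf{34} (2024). arXiv:2210.07724

\bibitem{VS22}
V\'ak\'ar, M., Smeding, T.:
CHAD: Combinatory Homomorphic Automatic Differentiation.
ACM Trans. Program. Lang. Syst. \textbf{44}(3) (2022). arXiv:2103.15776

\end{thebibliography}

\end{document}
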